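# On the Gap in the Chained-Code Covering Bound for Reed-Muller Codes of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $t$-th generalized covering radius $R_t$ of a linear code measures how many coordinates must be changed to turn $t$ vectors into codewords simultaneously. Langton and Raviv bounded it, for chained codes, by a quantity $\mu_t$ computed from the generalized Hamming weights. We study the gap $\mu_t-R_t$ for the Reed-Muller code $RM_q(r,m)$, where $q$ and $r\ge1$ are fixed, $m\to\infty$, and $t\ge m$. We prove that the gap is $\Theta(m^{r+1}/t)$ for $(1+\varepsilon)m\le t\le c_{q,r}m^{r+1}$, where $\varepsilon>0$ is fixed and $c_{q,r}>0$ is a constant. For $r=1$ it is $(1+o(1))m^2/t$ whenever $t/m\to\infty$ and $t/m^2\to0$. For $q=2$, $r=1$ and $t=m$ it is $\Omega(m\log m)$. Equivalently, every map $\mathbb F_2^m\to\mathbb F_2^m$ agrees with an affine map on $\Omega(m\log m)$ points, whereas the chained-code bound guarantees $m+1$.

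## I. Introduction

The covering radius of a code is the largest distance from a vector to the code. Elimelech, Firer and Schwartz [5] extended it to a hierarchy $R_1\le R_2\le\cdots$, in which $t$ vectors must be turned into codewords by changes on one common set of coordinates. The radius $R_t$ measures the access cost of answering $t$ linear queries together.

Langton and Raviv [11], building on Janwa and Lal [9], proved a bound $R_t\le\mu_t$ for all codes that satisfy the chain condition, and gave a greedy algorithm which meets it. Their main application is to Reed-Muller codes, where they compare $\mu_t$ numerically with the bounds of Elimelech, Wei and Schwartz [6]. We ask how far $\mu_t$ is from the true radius of $RM_q(r,m)$ when $t\ge m$. The asymptotic analysis in [6] takes $t$ to be constant and does not reach this range.

For $t\ge m$ the bound $\mu_t$ equals the redundancy $n-k$. The gap $\Delta_t=\mu_t-R_t$ then has a simple meaning. It is the largest integer such that every map $\mathbb F_q^m\to\mathbb F_q^t$ agrees with a polynomial map of degree at most $r$ on $k+\Delta_t$ points.

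For $q=2$ and $r=1$, this is the problem of the largest distance from a vectorial Boolean function to the affine maps, studied by Carlet [4], Ryabov [14] and Nagy [13]. Bors [3] studied the same quantity for finite groups. At $t=m$, his results place the guaranteed agreement between $m+1$ and $O(m^2)$. The general lower bound recorded in [13] is also $m+1$, and we know of no earlier one that is superlinear in $m$.

We prove three results, all for fixed $q$ and $r\ge 1$ and for $m\to\infty$. The first (Theorem 3) determines the order of the gap. For every fixed $\varepsilon>0$,
$$\Delta_t=\Theta(m^{r+1}/t)\qquad\text{if }(1+\varepsilon)m\le t\le c_{q,r}m^{r+1}.$$
The second (Theorem 4) determines the leading constant for first-order codes:
$$R_t(RM_q(1,m))=q^m-m-1-(1+o(1))\frac{m^2}{t}\qquad\text{if }\frac tm\to\infty\text{ and }\frac t{m^2}\to0.$$
In both results, the upper bound on $\Delta_t$ is the standard ball-covering bound. Our contribution is the matching lower bound.

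The third result (Theorem 5) concerns $q=2$, $r=1$ and $t$ close to $m$. At $t=m$, together with ball covering, it gives
$$\Omega(m\log m)\le 2^m-R_m(RM_2(1,m))\le O(m^2/\log m).$$
So the agreement guaranteed by the chained-code bound can be too small by an unbounded factor. We do not determine the exact order at $t=m$, and we make no claims about running time.

The first two results are proved by repeatedly enlarging a set on which the input agrees with codewords. A short linear dependency satisfied by the input is easy to find by the pigeonhole principle. The difficulty is that its support may carry further dependencies which the input violates, and we exclude these by a Fourier estimate. Kane, Lovett and Rao [10] overcame a similar difficulty, by representation theory, when finding zero-sum simple cycles in labeled complete bipartite graphs. Lower bounds for subspace evasive sets [1], [15] also find flats containing many points of a given set, but those flats need not be graphs of maps.

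The third result inserts random steps into the algorithm of [11]. Its analysis uses the polynomial Freiman-Ruzsa theorem of Gowers, Green, Manners and Tao [7].

## II. Preliminaries

### A. The Generalized Covering Radius

We view an $[n,k]_q$ code $C$ as a space of functions $\Omega\to\mathbb F_q$, where $|\Omega|=n$.

**Definition 1** ([5]). The radius $R_t(C)$ is the least integer $R$ such that every map $F:\Omega\to\mathbb F_q^t$ agrees, on at least $n-R$ points, with a map whose $t$ components lie in $C$.

Put $\Delta_t(C)=n-k-R_t(C)$. Interpolation on an information set shows that $\Delta_t(C)\ge0$. We use the following form of the ball-covering bound [6, Lemma 7].

**Lemma 1.** If $n=q^m$, $k\ge3$ and $t\ge m$, then
$$\Delta_t(C)\le\frac{km}{t-m+\log_q(k/e)}.$$

*Proof.* Let $\Delta=\Delta_t(C)$ and $a=k+\Delta$. Counting the maps $F$ gives $q^{tn}\le q^{tk}\binom na q^{t(n-a)}$. Since $\binom na\le(en/k)^a$, it follows that $t\Delta\le(k+\Delta)(m-\log_q(k/e))$. Rearranging proves the claim. ∎

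### B. Generalized Hamming Weights and Chained Codes

The generalized Hamming weight $d_i$ is the least support size of an $i$-dimensional subcode [16]. These weights increase strictly from $d_0=0$. A code is *chained* if a nested sequence of subcodes attains all of them [17].

**Theorem 1** ([11]). Every chained $[n,k]_q$ code satisfies
$$R_t(C)\le\mu_t(C):=n-\sum_{i=1}^k\left\lceil\frac{d_i-d_{i-1}}{q^t}\right\rceil.$$

If $q^t\ge n$, every summand equals $1$, and hence $\mu_t(C)-R_t(C)=\Delta_t(C)$.

### C. Reed-Muller Codes

The code $RM_q(r,m)$ consists of the polynomial functions of degree at most $r$ on $\Omega=\mathbb F_q^m$. It is chained [8], [16]. For fixed $r$ its dimension is $\Theta(m^r)$, and for $r=1$ it is $m+1$. We write $\Delta_t(r,m)$ for $\Delta_t(RM_q(r,m))$.

In Section IV-C we need the following form of the polynomial Freiman-Ruzsa theorem.

**Theorem 2** ([7, Corollary 1.5]). There are absolute constants $c_0>0$ and $B\ge1$ with the following property. If $f:\mathbb F_2^m\to\mathbb F_2^t$ satisfies $\Pr_{x,y}[f(x+y)=f(x)+f(y)]\ge\omega$, then some linear map agrees with $f$ on at least $c_0\omega^B2^m$ points.

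## III. Extending a Partial Cover

In this section $C$ is any $[n,k]_q$ code. Fix a map $F:\Omega\to\mathbb F_q^t$, and let $V$ be the space spanned by $C$ and the components of $F$. Thus $\dim V\le k+t$.

### A. Matched sets

Call $S\subseteq\Omega$ *matched* if $V|_S=C|_S$. This means that each component of $F$ agrees on $S$ with a codeword. Define
$$\nu(S)=|S|-\dim C|_S,\qquad D_S=\{c\in C:c|_S=0\}.$$

**Lemma 2.** $\Delta_t(C)=\min_F\max\{\nu(S):S\text{ is matched}\}$.

*Proof.* Every set satisfies $|S|\le k+\nu(S)$. If $S$ is matched and $D_S\ne0$, add a point at which some word of $D_S$ is nonzero. The set stays matched and $\nu$ is unchanged. Repeating this gives a matched set of size $k+\nu(S)$. So the largest matched set has size $k+\max\nu(S)$, and the claim follows from Definition 1. ∎

A *weighted point* is a pair $\xi=(a,x)\in\mathbb F_q^*\times\Omega$. We write $f(\xi)=af(x)$ and $-\xi=(-a,x)$. Let $T=(\xi_1,\dots,\xi_s)$ be a sequence of weighted points, and let $W$ be a space of functions. A vector $\lambda\in\mathbb F_q^s$ is a *$W$-relation* of $T$ if
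$$\sum_{i=1}^s\lambda_if(\xi_i)=0\qquad\text{for all }f\in W.$$
We call $T$ *zero-sum* if the all-one vector $\mathbf 1$ is a $V$-relation.

**Definition 2.** Let $D$ be a subcode of $C$. The sequence $T$ is *$(D,L)$-good* if its $D$-relations form an $L$-dimensional space, none of them has weight $1$ or $2$, and all of them are $V$-relations.

As in Mattson's lemma [12], on which [11] is based, we cover new coordinates using codewords that vanish on the old ones.

**Lemma 3.** Let $S$ be matched, and let $T$ be a $(D_S,L)$-good sequence of length $s$. Adding the points of $T$ to $S$ gives a matched set $S'$ with
$$|S'|=|S|+s,\qquad\nu(S')=\nu(S)+L,\qquad\dim D_{S'}=\dim D_S-s+L.$$

*Proof.* A point of $T$ lying in $S$ would give a $D_S$-relation of weight $1$, and a repeated point would give one of weight $2$. Hence $T$ consists of a set $X$ of $s$ points outside $S$.

Since $D_S\subseteq V$, the $D_S$-relations and the $V$-relations of $T$ coincide. Thus $D_S|_X=V|_X$, and this space has dimension $s-L$. Given $f\in V$, choose $c\in C$ equal to $f$ on $S$, and then $c'\in D_S$ equal to $f-c$ on $X$. Then $c+c'=f$ on $S'$, so $S'$ is matched. The formulas follow from $\dim C|_{S'}=\dim C|_S+\dim D_S|_X$. ∎

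### B. Relations of a random zero-sum sequence

Random choices are uniform unless stated otherwise. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$, and define
$$b(f)=\mathbb E_\xi\,\psi(f(\xi)),\qquad p_s=\mathbb E_{f\in V}|b(f)|^s,\qquad p_0=1.$$
The number $b(f)$ is real, because $\xi$ and $-\xi$ have the same distribution. By orthogonality of characters, for even $s$ the number $p_s$ is the probability that a random sequence of length $s$ is zero-sum. The term $f=0$, the bound $|b(f)|\le1$ and the Cauchy-Schwarz inequality give
$$q^{-(k+t)}\le p_s\le p_{s-1},\qquad p_s^2\le p_{s-1}p_{s+1}.\tag{1}$$

For a subcode $D\subseteq C$ and $\theta>0$, put
$$\eta(D,\theta)=\max_{f\in V}\ \Pr_{c\in D}\bigl[|b(f+c)|>\theta\bigr].$$
Let $z_\ell(D)$ be the probability that $\mathbf 1$ is a $D$-relation of a random sequence of length $\ell$.

**Lemma 4.** For even $\ell$ we have $\eta(D,\theta)\le\theta^{-\ell}z_\ell(D)$ and $z_\ell(D)\le q^{k-\dim D}z_\ell(C)$.

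*Proof.* Expanding the power gives
$$\mathbb E_{c\in D}\,b(f+c)^\ell=\mathbb E_T\Bigl[\psi\Bigl(\sum_if(\xi_i)\Bigr)\,\mathbb 1[\mathbf 1\text{ is a $D$-relation of }T]\Bigr]\le z_\ell(D),$$
with equality for $f=0$. Markov's inequality gives the first claim. The second follows from $\sum_{c\in D}b(c)^\ell\le\sum_{c\in C}b(c)^\ell$. ∎

The next lemma is the main estimate. It bounds the probability of an unwanted relation after conditioning on the very unlikely event that the sequence is zero-sum.

**Lemma 5.** Let $s$ be even, and let $\lambda\in\mathbb F_q^s$ have Hamming distance at least $d\ge1$ from every constant vector. The probability that $\lambda$ is a $D$-relation of a random zero-sum sequence of length $s$ is at most
$$q\,\theta^d\,\frac{p_{s-d}}{p_s}+q^2\eta(D,\theta).$$

*Proof.* By orthogonality, an unconditioned random sequence is zero-sum and has $\lambda$ as a $D$-relation with probability
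$$\mathbb E_{f\in V,\,c\in D}\prod_{i=1}^sb(f+\lambda_ic).\tag{2}$$
Fix $f$ and $c$. Write $b_\alpha=|b(f+\alpha c)|$ for $\alpha\in\mathbb F_q$, and consider an $\alpha$ which maximizes $b_\alpha$. The product in (2) is at most $b_\alpha^s$. If $b_\beta\le\theta$ for all $\beta\ne\alpha$, then it is at most $\theta^db_\alpha^{s-d}$, because at least $d$ entries of $\lambda$ differ from $\alpha$. In all cases it is therefore at most
$$\sum_\alpha\theta^db_\alpha^{s-d}+\sum_{\alpha\ne\beta}b_\alpha^s\,\mathbb 1[b_\beta>\theta].$$

For each fixed $\alpha$, the function $f'=f+\alpha c$ is uniform in $V$ and independent of $c$. So each term of the first sum has expectation $\theta^dp_{s-d}$. For $\beta\ne\alpha$, the function $f+\beta c=f'+(\beta-\alpha)c$ is uniform in $f'+D$, given $f'$. So each term of the second sum has expectation at most $p_s\,\eta(D,\theta)$. Dividing by $p_s$ completes the proof. ∎

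### C. Several relations at once

Two sequences with the same sum yield one relation, whereas $L+1$ such sequences yield $L$ relations. For large $L$ this nearly halves the number of points per relation, which is needed for the exact constant in Theorem 4.

**Lemma 6.** Let $s\ge2$ and $L\ge1$. Suppose that each nonconstant vector in $\mathbb F_q^{2s}$ is a $D$-relation of a random zero-sum sequence of length $2s$ with probability at most $\delta$. If $2q^{(L+1)s}\sqrt\delta<1$, then a $(D,L)$-good sequence of length $(L+1)s$ exists.

*Proof.* For $X=(\xi_1,\dots,\xi_s)$, let $\Sigma(X)$ be the functional $f\mapsto\sum_if(\xi_i)$ on $V$. For $\lambda\in\mathbb F_q^s$, let $Y_\lambda(X)$ be the functional $c\mapsto\sum_i\lambda_ic(\xi_i)$ on $D$.

Choose a functional $z$ with probability proportional to $|\Sigma^{-1}(z)|^2$. Given $z$, choose $X_0,\dots,X_L$ independently and uniformly from $\Sigma^{-1}(z)$. Then $(X_0,-X_1)$ is a uniform zero-sum sequence of length $2s$.

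If $\lambda$ is nonconstant, the hypothesis applied to $(\lambda,\lambda)$ gives
$$\mathbb E_z\sum_y\Pr[Y_\lambda(X_0)=y\mid z]^2=\Pr[Y_\lambda(X_0)=Y_\lambda(X_1)]\le\delta.$$
By the Cauchy-Schwarz inequality,
$$\mathbb E_z\max_y\Pr[Y_\lambda(X_0)=y\mid z]\le\sqrt\delta.\tag{3}$$
The hypothesis applied to $(\mathbf 1,\mathbf 0)$ gives $\Pr[z|_D=0]\le\delta$.

Let $T$ be the concatenation of $X_0,\dots,X_L$. A vector $(\lambda^{(0)},\dots,\lambda^{(L)})$ is a $D$-relation of $T$ exactly when $\sum_jY_{\lambda^{(j)}}(X_j)=0$. Suppose that some block $\lambda^{(j)}$ is nonconstant. Conditioning on $z$ and on all the sequences except $X_j$, we see from (3) that this event has probability at most $\sqrt\delta$.

Since $q^{(L+1)s}\sqrt\delta+\delta<1$, there is an outcome in which $z|_D\ne0$ and every $D$-relation has the form $(\alpha_0\mathbf 1,\dots,\alpha_L\mathbf 1)$. Such a vector is a $D$-relation exactly when $\sum_j\alpha_j=0$, and in that case it is also a $V$-relation. These vectors form an $L$-dimensional space of minimum weight $2s\ge4$. ∎

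## IV. Application to Reed-Muller Codes

From now on $C=RM_q(r,m)$, where $q$ and $r\ge1$ are fixed. Implied constants, and the meaning of "large $m$", may depend on $q$ and $r$ but not on $F$.

### A. The order of the gap

Put $h=\lfloor m/4\rfloor$, $\ell=\binom h{r-1}$ and $\kappa=(h-1)\ell$, so that $\kappa=\Theta(m^r)$. The following lemma adapts the moment computation of Ben-Eliezer, Hod and Lovett [2] to $\mathbb F_q$.

**Lemma 7.** For large $m$ we have $z_{2\ell}(C)\le q^{-\kappa}$.

*Proof.* Write a point as $(y,w)\in\mathbb F_q^h\times\mathbb F_q^{m-h}$. Let $v(w)$ be the vector of the values at $w$ of all monomials of degree at most $r-1$.

We first claim that if $A\subseteq\mathbb F_q^{m-h}$ and $|A|\ge q^{2h}$, then $v(A)$ has rank at least $\ell$. The values of a random affine map $\phi:\mathbb F_q^{m-h}\to\mathbb F_q^h$ are uniform and pairwise independent. By Chebyshev's inequality, $\phi(A)$ misses a given point with probability less than $q^h/|A|\le q^{-h}$. So some $\phi$ maps $A$ onto $\mathbb F_q^h$. The $\ell$ squarefree monomials of degree $r-1$ in $h$ variables, composed with this $\phi$, are linearly independent on $A$. This proves the claim.

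Now take $2\ell$ random weighted points $(a_i,(y_i,w_i))$, and let $\rho$ be the rank of the vectors $v(w_i)$. If $\mathbf 1$ is a $C$-relation, then
$$\sum_ia_iy_{i,j}\,v(w_i)=0\qquad\text{for }j=1,\dots,h.$$
Given all $a_i$ and $w_i$, this event has probability $q^{-h\rho}$.

Reveal the $w_i$ one at a time. By the claim, each of the first $\ell$ fails to increase the rank with conditional probability at most $q^{2h-(m-h)}\le q^{-h}$. Hence $\mathbb E\,q^{-h\rho}\le(2q^{-h})^\ell\le q^{-\kappa}$. ∎

**Lemma 8.** There is $c'=c'(q,r)>0$ such that $\Delta_t(r,m)\ge\lfloor c'm^{r+1}/(k+t)\rfloor$ for all large $m$ and all $t\ge1$.

*Proof.* Let $s=2\lceil4(k+t)/(h-1)\rceil$. Since $k>m$, we have $s\ge4$ and $s=O((k+t)/m)$. It suffices to show that $\Delta_t(r,m)\ge\lfloor\kappa/(8s)\rfloor$, so we may assume that $s\le\kappa/8$.

Fix $F$ and a matched set $S$ with $|S|\le\kappa/8$. Put $D=D_S$ and $\theta=q^{-(h-1)/4}$. The codimension of $D$ in $C$ is at most $|S|$, so Lemmas 4 and 7 give
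$$\eta(D,\theta)\le q^{\kappa/2}\,q^{\kappa/8}\,q^{-\kappa}\le q^{-\kappa/4}.$$
By Hölder's inequality and (1), for $1\le d\le s$,
$$p_{s-d}/p_s\le p_s^{-d/s}\le q^{(k+t)d/s}\le q^{(h-1)d/8}.$$

At most $q(sq)^d$ vectors have distance exactly $d$ from the set of constant vectors. By Lemma 5, a random zero-sum sequence of length $s$ has a nonconstant $D$-relation with probability at most
$$q^2\sum_{d=1}^{s}\bigl(s\,q^{1-(h-1)/8}\bigr)^d+q^{s+2-\kappa/4}.$$
This is less than $1$ for large $m$, because $s\le\kappa/8=O(m^r)$. A zero-sum sequence with no such relation is $(D,1)$-good.

Starting from the empty set, we can therefore apply Lemma 3 at least $\lfloor\kappa/(8s)\rfloor$ times. Each application increases $\nu$ by one, and Lemma 2 completes the proof. ∎

When $t$ is much smaller than $k$ we pass to codes of lower order, using the $(u,u+v)$ recursion. For $q=2$ it is [6, Proposition 8].

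**Lemma 9.** $\Delta_t(r,m)\ge\Delta_t(r,m-1)+\Delta_t(r-1,m-1)$.

*Proof.* Let $k_0$ and $k_1$ be the dimensions of $RM_q(r,m-1)$ and $RM_q(r-1,m-1)$. Choose a map $P_0$ of degree at most $r$ which agrees with $F(\cdot,0)$ on $k_0+\Delta_t(r,m-1)$ points. Then choose $P_1$ of degree at most $r-1$ which agrees with $F(\cdot,1)-P_0$ on $k_1+\Delta_t(r-1,m-1)$ points.

The map $P_0+x_mP_1$ agrees with $F$ on the resulting set $S\subseteq\mathbb F_q^{m-1}\times\{0,1\}$. Since $x_m^2=x_m$ on $S$, we have $\dim C|_S\le k_0+k_1$. Now apply Lemma 2. ∎

**Theorem 3.** Fix $q$ and $r\ge1$. There is $c_{q,r}>0$ such that, for all large $m$ and all $t\ge m$, the code $C=RM_q(r,m)$ satisfies
$$\left\lfloor\frac{c_{q,r}\,m^{r+1}}t\right\rfloor\le\mu_t(C)-R_t(C)\le\frac{km}{t-m+\log_q(k/e)}.$$
In particular, for fixed $\varepsilon>0$, the gap is $\Theta(m^{r+1}/t)$ when $(1+\varepsilon)m\le t\le c_{q,r}m^{r+1}$.

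*Proof.* The gap equals $\Delta_t(r,m)$, and the upper bound is Lemma 1. We prove the lower bound by induction on $r$. For $r=1$ we have $k+t\le3t$, so Lemma 8 suffices.

For $r\ge2$, put $\tau=c_{q,r-1}(m/2)^r$. If $t>\tau$, then $k=O(t)$, and Lemma 8 suffices again. If $t\le\tau$, then repeated use of Lemma 9 and the induction hypothesis give
$$\Delta_t(r,m)\ge\sum_{m/2\le i<m}\Delta_t(r-1,i)\ge\Bigl\lfloor\frac m2\Bigr\rfloor\Bigl\lfloor\frac\tau t\Bigr\rfloor\ge\Bigl\lfloor\frac m2\Bigr\rfloor\frac\tau{2t}=\Omega\Bigl(\frac{m^{r+1}}t\Bigr).\qquad∎$$

### B. The leading constant for first-order codes

As a matched set $S$ grows, $D_S$ shrinks and longer sequences may be needed. The next proof controls this loss by showing that the required lengths have a bounded sum over all values of $\dim D_S$.

**Theorem 4.** Fix $q$, and let $t=t(m)$ satisfy $t/m\to\infty$ and $t/m^2\to0$. Then $C=RM_q(1,m)$ satisfies
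$$\mu_t(C)-R_t(C)=(1+o(1))\frac{m^2}t.$$

*Proof.* Since $k=m+1$, the upper bound follows from Lemma 1. For the lower bound, fix an integer $L\ge1$ and a number $0<\varepsilon<1/8$, and put $g=\lceil\varepsilon m\rceil$. Let $F$ be arbitrary.

*Choosing the lengths.* For $s\ge1$, put $\sigma_s=2\log_q(p_{2s-1}/p_{2s})$. By (1) we have $0\le\sigma_s\le\log_q(p_{2s-2}/p_{2s})$. Summing over $s$ and using (1) again gives
$$\sum_{s\ge1}\sigma_s\le k+t.\tag{4}$$
For each integer $u$ with $4g\le u\le k$, let $s(u)$ be the least $s\ge2$ such that $\sigma_s\le u-3g$. The function $s(u)$ is nonincreasing. Every $s$ with $2\le s<s(u)$ has $\sigma_s>u-3g\ge g$. Hence (4) gives
$$s(u)\le2+(k+t)/g=o(m),\tag{5}$$
uniformly in $u$ and $F$. For a given $s$, at most $\sigma_s$ of these integers $u$ satisfy $u-3g<\sigma_s$. Therefore
$$\sum_{u=4g}^ks(u)\le2k+\sum_{s}\sigma_s\le t+3k.\tag{6}$$

*One step.* Let $S$ be matched, and suppose that $D=D_S$ has dimension $u\ge4g$. The linear parts of the affine functions in $D$ span a space of dimension at least $u-1$. Once $a_1,a_2,x_2$ are fixed, the equations $a_1c(x_1)+a_2c(x_2)=0$ prescribe $c(x_1)$ for all $c\in D$. Hence $z_2(D)\le q^{1-u}$.

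Take $\theta=q^{-(u-g)/2}$ and $s=s(u)$. Lemma 4 and the definition of $s(u)$ give
$$\eta(D,\theta)\le q^{1-g},\qquad\theta\,p_{2s-1}/p_{2s}\le q^{-g}.$$
By Lemma 5 with $d=1$, the first hypothesis of Lemma 6 holds with $\delta=q^{1-g}+q^{3-g}$. By (5), the second holds for large $m$. Lemmas 6 and 3 now extend $S$ to a matched set. The extension increases $\nu$ by $L$, and it lowers $u$ to $u'=u-(L+1)s(u)+L$.

*Counting the steps.* Start with $S=\emptyset$, so that $u=k$, and repeat until $u<4g$. The intervals $(u',u]$ cover $[4g,k]$. Since $s(\cdot)$ is nonincreasing, each step satisfies
$$\sum_{\substack{u'<v\le u\\ v\ge4g}}\frac1{s(v)}\le\frac{u-u'}{s(u)}\le L+1.$$
By the Cauchy-Schwarz inequality and (6), the final matched set has
$$\nu(S)\ge\frac L{L+1}\sum_{v=4g}^k\frac1{s(v)}\ge\frac L{L+1}\cdot\frac{(k-4g+1)^2}{t+3k}.$$
By Lemma 2, $\liminf t\Delta_t(1,m)/m^2\ge\frac L{L+1}(1-4\varepsilon)^2$. Letting $L\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

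### C. Superlinear agreement when $t$ is close to $m$

In this subsection $q=2$ and $r=1$, and logarithms are to base $2$.

**Theorem 5.** There is an absolute constant $c_1>0$ such that, for all large $m$ and all $m\le t\le2m$, the code $C=RM_2(1,m)$ satisfies
$$\mu_t(C)-R_t(C)\ge c_1m\log\frac{2m}{t-m+1}.$$
In particular, for large $m$, every map $\mathbb F_2^m\to\mathbb F_2^m$ agrees with an affine map on at least $c_1m\log m$ points.

For this code, the algorithm of [11] builds an affine map one coefficient at a time, choosing each to maximize the number of new agreements. We choose some coefficients at random instead, so that the later greedy choices gain many agreements each.

Let $\gamma=1/(2B)$, with $B$ as in Theorem 2. Let $J$ be the largest power of two not exceeding $\gamma m/48$, and put
$$j_0=\max\{t-m,\sqrt m\},\qquad\zeta=2^{-\gamma m/8}.$$
In the next two lemmas we assume that $m$ is large, that $j_0\le J$, and that
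$$F:\mathbb F_2^m\to\mathbb F_2^t\text{ agrees with every affine map on at most }m^2\text{ points.}\tag{7}$$

**Lemma 10.** There is a linear map $M:\mathbb F_2^{m-J}\to\mathbb F_2^t$ such that the averages
$$\phi_y(\beta)=\mathbb E_{u\in\mathbb F_2^{m-J}}(-1)^{\beta\cdot(F(u,y)+Mu)}$$
satisfy $|\phi_y(\beta)|\le\zeta$ for all $y\in\mathbb F_2^J$ and all nonzero $\beta\in\mathbb F_2^t$.

*Proof.* Let $\omega=\Pr_{x,y,z}[F(x)+F(y)+F(z)+F(x+y+z)=0]$. By averaging, there is a $z$ for which $f(x)=F(x+z)+F(z)$ satisfies the hypothesis of Theorem 2. By (7) we get $c_0\omega^B2^m\le m^2$, and so $\omega\le2^{-\gamma m}$ for large $m$.

Put $W(\alpha,\beta)=\mathbb E_x(-1)^{\alpha\cdot x+\beta\cdot F(x)}$. Orthogonality gives $\sum_{\alpha,\beta}W(\alpha,\beta)^4=2^t\omega$. For random $M$ and fixed $\beta\ne0$, the vector $M^{\mathsf T}\beta$ is uniform in $\mathbb F_2^{m-J}$. Hence some $M$ satisfies
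$$\sum_{\beta\ne0}\ \sum_{\alpha'\in\mathbb F_2^J}W\bigl((M^{\mathsf T}\beta,\alpha'),\beta\bigr)^4\le2^{J+t-m}\omega.$$
Fourier inversion in $y$ gives $\phi_y(\beta)=\sum_{\alpha'}(-1)^{\alpha'\cdot y}\,W((M^{\mathsf T}\beta,\alpha'),\beta)$. By Hölder's inequality and $t-m\le J$, for $\beta\ne0$,
$$\phi_y(\beta)^4\le2^{3J}\,2^{J+t-m}\omega\le2^{5J-\gamma m}\le\zeta^4.\qquad∎$$

**Lemma 11.** Some linear map agrees with $F$ on at least $\frac{\gamma m}{384}\log(J/j_0)$ points.

*Proof.* Let $U_j$ be the span of the unit vectors $e_1,\dots,e_{m-j}$. We construct a linear map $A$, starting with $A=M$ on $U_J$. There is one stage for each $j\in\{J,J/2,J/4,\dots\}$ with $j\ge j_0$, so there are at least $\log(J/j_0)$ stages. Stage $j$ extends $A$ from $U_j$ to $U_{j/2}$. It suffices to show that it can create $\gamma m/384$ agreements in $U_{j/2}\setminus U_j$.

*The distributions on cosets.* At the start of stage $j$, define for $v\in\mathbb F_2^m$ and $z\in\mathbb F_2^t$
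$$g_v(z)=2^t\Pr_{u\in U_j}[F(u+v)+Au=z].$$
The function $g_v$ has mean $1$. The map $u+v\mapsto Au+z$ extends to an affine map on $\mathbb F_2^m$. Since $t-m\le j$ and $2\log m\le j$, assumption (7) gives
$$0\le g_v\le m^22^{t-m+j}\le K:=2^{3j}.$$
Consider the Fourier coefficient $\hat g_v(\beta)=\mathbb E_z\,g_v(z)(-1)^{\beta\cdot z}$. Splitting $U_j$ into cosets of $U_J$ expresses it as an average of numbers $\pm\phi_y(\beta)$. Thus $|\hat g_v(\beta)|\le\zeta$ for $\beta\ne0$, regardless of the choices made in earlier stages.

Let $G_v(x)=\mathbb E_z\,g_v(z)g_v(z+x)$. Then $0\le G_v\le K$, and Parseval's identity gives
$$\mathbb E_x(G_v(x)-1)^2=\sum_{\beta\ne0}\hat g_v(\beta)^4\le\zeta^2\,\mathbb E_z\,g_v(z)^2\le\zeta^2K.\tag{8}$$

*The random choices.* Put $w=\lfloor\gamma m/(48j)\rfloor$. Since $\sqrt m\le j\le J$, we have $1\le w\le j/4$. Among the $j/2$ new indices $m-j+1,\dots,m-j/2$, let $I$ consist of the first $w$ and let $H$ consist of the last $j/4$. Choose independent uniform vectors $a_i\in\mathbb F_2^t$ for $i\in I$. For $l\in H$, put
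$$X_l=\mathbb E_z\prod_{i\in I}g_{e_i+e_l}(z+a_i).$$
Independence of the $a_i$ gives
$$\mathbb EX_l=1,\qquad\mathbb EX_l^2=\mathbb E_x\prod_{i\in I}G_{e_i+e_l}(x).$$
Replace the factors in the last product by $1$, one at a time. By (8), each replacement changes the expectation by at most $K^{w-1}\zeta\sqrt K$. Since $K^w\le2^{\gamma m/16}$, Chebyshev's inequality gives
$$\Pr[X_l=0]\le\operatorname{Var}X_l\le wK^w\zeta\le m2^{-\gamma m/16}.$$
For large $m$ we can therefore fix the $a_i$ so that $X_l>0$ for every $l\in H$.

*The greedy choices.* For each $l\in H$, choose $a_l$ such that $g_{e_i+e_l}(a_l+a_i)>0$ for all $i\in I$. Set $Ae_i=a_i$ for $i\in I\cup H$, and set $Ae_i=0$ for the other new indices. For every pair $(i,l)\in I\times H$ there is then some $u\in U_j$ with
$$F(u+e_i+e_l)=Au+a_i+a_l=A(u+e_i+e_l).$$
These points lie in distinct nonzero cosets of $U_j$ in $U_{j/2}$. Their number is $wj/4\ge\gamma m/384$. ∎

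*Proof of Theorem 5.* Every $F$ agrees with an affine map on at least $\frac{\gamma m}{384}\log(J/j_0)$ points. Indeed, this is trivial if $j_0>J$ or if (7) fails, and otherwise it is Lemma 11.

Put $\Lambda=\log\frac{2m}{t-m+1}$. We have $J>\gamma m/96$ and $\log(m/j_0)\ge\Lambda/2-1$. Subtracting $k=m+1$ from the agreement gives
$$\Delta_t(1,m)\ge\frac\gamma{768}\,m\Lambda-O(m).$$
Since $t\le2m$, Theorem 3 also gives $\Delta_t(1,m)=\Omega(m)$. A suitable convex combination of these two inequalities proves the theorem. ∎

**Remark 1.** For $RM_2(1,m)$ and $t=t(m)\ge m$, Theorem 5 and Lemma 1 show that $(n-R_t)/(n-\mu_t)\to\infty$ if and only if $t/m\to1$.

**Remark 2.** At $t=m$, a procedure of the following kind cannot guarantee more than order $m\log m$. Suppose that it fixes an affine map $A$ on $\operatorname{span}(e_1,\dots,e_i)$ for $i=0,1,\dots,m$ in turn, using only the values of $F$ on that span. Let $F$ be uniformly random. At step $i\ge1$, the $2^{i-1}$ values $F(u+e_i)+A(u)$, with $u\in\operatorname{span}(e_1,\dots,e_{i-1})$, are independent and uniform. With $j=m-i+1$, some value occurs $w$ times with probability at most $2^{m-jw}$. The step therefore gains at most $m/j+2$ agreements in expectation, and the expected total is $O(m\log m)$.
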